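\documentclass[11pt]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Ord}{\mathit{Ord}}
\begin{document}

\title{Solving Min-Max Problems\\with One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that a min-max problem on $n$ comparables can be solved in time $\xi\geq n$ once their order is known. Andersson showed that without the order it can be solved in $O(\xi\log^* n)$ time with $O(n)$ comparisons, and also in $O(\xi(1+\log^*\xi-\log^*(\xi/n)))$ time if more comparisons are allowed. We give a shorter proof of both results in the same comparison model. The algorithm is of the Gabow--Tarjan type. Its analysis rests on one inequality, which charges the partitioning in each iteration to the candidates of the iteration before. The only external result used is linear time median finding.
\end{abstract}

\section{Min-Max Problems}

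Fix a totally ordered set $\mathbb{K}$. An instance consists of a finite \emph{structure} $A$ and \emph{comparables} $x_1,\ldots,x_n\in\mathbb{K}$, where $n\geq2$. Algorithms run on a random access machine that can inspect the comparables only by comparing two of them, at unit cost. In a \emph{min-max problem}, there is for every $A$ and $n$ a circuit of min and max gates that computes the solution from $x_1,\ldots,x_n$. The circuit may be large and is not given to us. The task is to output an index $j$ such that $x_j$ is the solution. In the \emph{ordered version}, the input also contains a permutation that sorts the comparables.

Logarithms are binary, and $\log^*z$ is the number of times the logarithm must be applied to bring $z$ down to at most $1$. We prove the two theorems of Andersson~\cite{Andersson}.

\begin{theorem}
\label{thm:comp}
Every min-max problem whose ordered version is solvable in time $\xi=\xi(A,n)\geq n$ has an algorithm that runs in $O(\xi\log^*n)$ time and makes $O(n)$ comparisons.
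\end{theorem}

\begin{theorem}
\label{thm:time}
Under the same hypothesis, the problem has an algorithm that runs in $O(\xi(1+\log^*\xi-\log^*(\xi/n)))$ time.
\end{theorem}

The underlying method is due to Gabow and Tarjan \cite{GT}: partition the candidates around medians, find the group that holds the answer, and repeat with more groups. Punnen \cite{Punnen} extended it to general bottleneck problems. The usual analysis allows linear partitioning work in every iteration, which gives $O(n\log^*n)$ comparisons.

To reach $O(n)$, Andersson restricts iteration $i$ to a budget of $O(n/i^2)$. The number of candidates then obeys $n_{i+1}\leq n_i2^{-2n/(n_ii^2)}$. He solves this recurrence with two lemmas, an inductive growth estimate and a comparison with a tower over pairs of iterations. Theorem~\ref{thm:time} takes a different budget, a second recurrence, and a change of base in the iterated logarithm. His is the only earlier proof of Theorem~\ref{thm:comp} that we know of.

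We show that the budgets are unnecessary. If the partitioning depth follows the plain rule $k_{i+1}=2^{k_i}$, then $k_{i+1}n_{i+1}\leq n_i$, so the partitioning costs are already bounded by a geometric series. The number of iterations is read off from the definition of $\log^*$, and the two theorems correspond to two values of $k_1$.

This charging argument is our contribution, and the other ingredients are known. Tower growth of a parameter goes back at least to Fredman and Tarjan \cite{FT}, and as we recall it, Chechik et al.\ \cite{CKTZZ} present the Gabow--Tarjan algorithm with a rule of this form. Identity (\ref{eq:commute}) below is the fact behind the zero-one principle for sorting networks \cite[Section 5.3.4]{Knuth}, and is also noted in \cite{Andersson}. We use it to run the ordered algorithm directly on the positions in a partly sorted array, which replaces the coarse instances and the appeal to continuity in \cite{Andersson}.

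Like the earlier proofs, ours uses the theorem of Blum et al.\ \cite{BFPRT} that a median of $s$ elements can be found deterministically in $O(s)$ time and comparisons. Some such tool is unavoidable, since median finding with $O(n)$ comparisons is a special case of Theorem~\ref{thm:comp}.

\section{Algorithms}
\label{sec:algorithms}

Fix an instance and let $f$ be its circuit. The circuit can be evaluated over any totally ordered set. A non-decreasing map $h$ between two such sets commutes with every min and max gate, so
\begin{equation}
\label{eq:commute}
h(f(y_1,\ldots,y_n))=f(h(y_1),\ldots,h(y_n)).
\end{equation}

This lets us work with integers. Break ties among the comparables by index, let $r_j$ be the rank of $x_j$, and put $r=(r_1,\ldots,r_n)$. Taking $y=r$ and letting $h(q)$ be the comparable of rank $q$, we see that \emph{the solution is the comparable of rank $f(r)$}.

Let $\Ord(A,y,I)$ denote the algorithm for the ordered version, where the permutation $I$ sorts $y$. We may run it on any $y\in\{1,\ldots,n\}^n$. Indeed, let $h:\{1,\ldots,n\}\to\mathbb{K}$ be strictly increasing.\footnote{Such an $h$ exists if $\mathbb{K}$ is infinite. If the fixed set $\mathbb{K}$ is finite, both theorems are trivial: sort into at most $|\mathbb{K}|$ buckets in $O(n)$ time and run $\Ord$ once, answering its comparisons from the bucket numbers.} Comparisons cannot distinguish $y$ from $(h(y_1),\ldots,h(y_n))$, so by (\ref{eq:commute}) the returned index $j$ satisfies $y_j=f(y)$. Such a run takes $O(\xi)$ time and compares none of the $x_j$.

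The algorithm runs quicksort on an array $I$ of indices, and now and then asks $\Ord$ where the solution would be if $I$ were already sorted. The positions $1,\ldots,n$ are divided into intervals called \emph{blocks}. To \emph{split} a block of size $s$, find the median of the comparables indexed there, and rearrange the block so that the smaller ones precede the median and the larger ones follow it. The median's position becomes a singleton block. Each non-empty side becomes a block of size at most $s/2$. A split takes $O(s)$ time and comparisons.

The only parameter is an integer $t\geq1$.

\begin{enumerate}
\item $I:=\langle1,\ldots,n\rangle$, with the single block $W:=\{1,\ldots,n\}$.
\item $k:=t$.
\item Repeat
\begin{enumerate}
\item \label{split} Do $k$ times: split every block contained in $W$.
\item \label{ask} Let $p_j$ be the position of $j$ in $I$, for $j=1,\ldots,n$. Compute $q:=f(p)$ using $\Ord(A,p,I)$, and let $W$ be the block containing $q$.
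\item If $|W|=1$, return $I[q]$.
\item \label{grow} $k:=2^k$.
\end{enumerate}
\end{enumerate}

The call to $\Ord$ is legitimate because $I$ sorts $p$.

\begin{lemma}
\label{lem:block}
Step \ref{ask} selects the block containing $f(r)$.
\end{lemma}
\begin{proof}
Every block holds exactly the indices whose ranks lie in that block: this is true initially, and splits preserve it. So $p_j$ and $r_j$ lie in the same block for every $j$. Let $h$ send each position to the first position of its block. Then $h$ is non-decreasing and $h(p_j)=h(r_j)$ for every $j$, so (\ref{eq:commute}) gives $h(f(p))=h(f(r))$.\qed
\end{proof}

Thus each new $W$ lies inside the old one. When $W=\{q\}$, the comparable $x_{I[q]}$ has rank $q=f(r)$, so the output is correct.

For the cost, let $n_i$ and $k_i$ be the values of $|W|$ and $k$ at the start of iteration $i$. We keep the blocks inside $W$ in a list. Step \ref{split} then takes $O(k_in_i)$ time and comparisons, and this bound also covers Step \ref{grow}. The rest of the iteration takes $O(\xi)$ time and no comparisons.

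If iteration $i$ is not the last, the block it selects is not a singleton, so it has been halved $k_i$ times. Hence $n_{i+1}\leq n_i/2^{k_i}$, that is,
\begin{equation}
\label{eq:key}
k_{i+1}\,n_{i+1}\leq n_i.
\end{equation}

\begin{lemma}
\label{lem:cost}
We have $\sum_i k_in_i\leq(t+2)n$, and the number of iterations is at most $1+\log^*\max(t,n)-\log^*t$.
\end{lemma}
\begin{proof}
The sizes $n_i$ at least halve each time, so (\ref{eq:key}) gives
\[
\sum_i k_in_i\;\leq\; tn+\sum_i n_i\;\leq\; tn+2n.
\]
It also gives $k_i\leq\max(t,n)$ for every $i$, while $\log^*k_i=\log^*t+i-1$ by Step~\ref{grow}.\qed
\end{proof}

With $t=1$, splitting takes $O(n)$ time and comparisons in total, and there are at most $1+\log^*n$ iterations. This proves Theorem~\ref{thm:comp}.

With $t=\lceil\xi/n\rceil$, splitting takes $O(\xi)$ time in total. Since $\max(t,n)\leq\xi$, there are at most $1+\log^*\xi-\log^*(\xi/n)$ iterations. This proves Theorem~\ref{thm:time}. Here, as in \cite{Andersson}, the algorithm uses the value of $\xi$; the Appendix shows how to do without it.

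\section{Applications to Games}

The applications in \cite{Andersson} use only the statements of the theorems, so the algorithm above serves for all of them. Two are finding the value of a maximum payoff game from a given start node, and widest path interdiction with vertex budgets. Andersson identifies both as min-max problems and gives linear time algorithms for their ordered versions. With those algorithms as $\Ord$ and $t=1$, an instance with $m$ arcs takes $O(m\log^*m)$ time and $O(m)$ comparisons.

The third application is to simple recursive games \cite{AHMS}, also called deterministic graphical games. A linear time comparison-based algorithm for these games, with a given start node, was claimed in \cite{CKTZZ}. Gorbachev \cite{Gorbachev} has recently given a counterexample to that algorithm, and lists the question as open again.

\section*{Appendix: An Unknown Time Bound}

This supplement goes beyond \cite{Andersson}: it obtains Theorem~\ref{thm:time} when $\xi$ is not available to the algorithm. Start with $t=1$, and count the time $T_i$ spent in Step \ref{ask} of iteration $i$, so that $n\leq T_i=O(\xi)$. Replace Step \ref{grow} by
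\[
k:=\max(2^k,\lceil T_i/n\rceil).
\]
Correctness is unaffected. We still have $2^{k_i}n_{i+1}\leq n_i$, so $k_{i+1}n_{i+1}\leq2T_i$ and the total time is $O(\sum_iT_i)$.

The last iteration contributes $O(\xi)$ to this sum. For the others, put $\tau=\xi/n$. Since $k$ strictly increases, at most $\log\tau$ of them have $k_{i+1}<\log\tau$. Each of these has $T_i<n\log\tau$, so together they contribute at most $n\log^2\tau=O(\xi)$. In the remaining ones, $\log\tau\leq k_{i+1}\leq 2T_i$, so the numbers $\log^*k_{i+1}$ are distinct integers between $\log^*\tau-1$ and $\log^*\xi+O(1)$. There are therefore $O(1+\log^*\xi-\log^*\tau)$ of them, each contributing $O(\xi)$.

\end{document}
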